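# On the Optimal Convergence Rate of Federated Learning with Unknown Cyclic Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in cross-device federated learning (FL) become available in cycles that the server neither controls nor knows. We determine the best convergence rate that any algorithm can achieve when these cycles are client-specific and drift over time, and the clients are anonymous and stateless. We assume only that the cumulative availability of each client stays within $\bar K$ rounds of its fair share. For convex $L$-smooth losses, $T$ rounds and $N$ clients per round, the minimax error is

$$\frac{\bar K^2LD^2}{T^2}+\frac{LD^2}{NT}+\frac{\bar K\alpha D}{T}+\frac{\gamma D}{\sqrt{NT}},$$

up to logarithmic factors in the first two terms and constants in the last two. Here $D$ bounds the distance to an optimum, and $\alpha$ and $\gamma$ measure heterogeneity across and within the available groups. Our algorithm needs to know only $D$. For PL objectives, we show that the $1/T^2$ term in the known bound for cyclic FedAvg is unavoidable in this model, while its factor $\kappa^2$ can be removed entirely.

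## 1 Introduction

In cross-device FL, a server trains a model on devices that it cannot address individually and that keep no training state [1]. A device is available only under local conditions, such as being idle and charging. The available population therefore changes in a roughly periodic way.

Cho et al. [2] modeled this by $\bar K$ fixed, disjoint groups that take turns. Under the Polyak–Łojasiewicz (PL) condition, they proved that the differences between groups contribute only $\tilde O(\kappa^2\bar K^2\alpha^2/\mu T^2)$ to the error of FedAvg, where $\kappa=L/\mu$. They asked what happens for non-PL objectives, for optimizers with momentum, and for groups that overlap and change. These questions lead to a more basic one: *how fast can any algorithm learn from cyclically available clients?*

If the server knows a window of rounds in which all clients are exactly balanced, it can hold the model fixed for that window and run a standard optimal method. Once clients follow their own clocks, no such window need exist. An average over $n$ rounds then misweights the clients by up to $\bar K/n$. This bias is an obstacle to acceleration, because accelerated methods accumulate oracle errors [3].

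We show that acceleration is nevertheless possible, and we prove matching lower bounds. Our algorithm keeps logarithmically many past models, one for each time scale. Each serves both as a control variate and as a source of damping. Theorem 1 gives the rate in the abstract. The table summarizes the PL results, where $\rho\le1/N$ is the variance factor of client sampling. Logarithms are omitted from the burn-in column and from the first row.

| Result | Burn-in rounds | Error after burn-in |
|---|---|---|
| FedAvg, fixed groups [2] | $\bar K\kappa$ | $\frac{\kappa^2\bar K^2\alpha^2}{\mu T^2}+\frac{\kappa\bar K\rho\gamma^2}{\mu T}$ |
| Theorem 2(a), convex clients | $\bar K\sqrt\kappa+\rho\kappa$ | $\frac{\bar K^2\alpha^2}{\mu T^2}+\frac{\rho\gamma^2}{\mu T}$ |
| Theorem 2(b), nonconvex clients | $\bar K\kappa+\rho\kappa^2$ | $\frac{\bar K^2\alpha^2}{\mu T^2}+\frac{\rho\gamma^2}{\mu T}$ |
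| Theorem 3, lower bound | $\bar K\sqrt\kappa+\kappa/N$ | $\frac{\bar K^2\alpha^2}{\mu T^2}+\frac{\gamma^2}{\mu NT}$ |

## 2 Related Work

### 2.1 Client Participation in FL

Eichner et al. [4] proved lower bounds for block-cyclic data in terms of the number of cycles. Wang and Ji [5] and Crawshaw and Liu [6] treat nonconvex objectives with methods organized around a known participation window. The latter also keep a control variate for each client. Other work corrects for unknown random availability through the participation histories of individual clients [7, 8]. We use neither a known window nor client histories. For uniform participation, the optimal convex rate is due to Woodworth and Srebro [9].

### 2.2 Shuffling-based and Accelerated Methods

Incremental gradient descent has convex rate $T^{-2/3}$ [10]. Applying momentum at known epoch boundaries improves this to $1/T$ [11]. Lu et al. [12] and Koloskova et al. [13] analyze plain SGD under bounds on sums of consecutive gradient errors, which resemble our participation assumption. For Markovian data, Dorfman and Levy [14] and Beznosikov et al. [15] reduce bias by randomized multilevel estimation [16]. The method of [15] is accelerated under a growth condition on the noise. Both charge heterogeneity at the sampling rate, namely $1/\sqrt T$ for convex and $1/T$ for strongly convex objectives.

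We combine multilevel estimation with three other known ideas:

- pulling the iterate toward a randomly refreshed anchor [17, 18];
- nested or tree-structured control variates [19, 20];
- acceleration through averaging and optimistic online learning [21, 22].

The new step is to place an anchor at every time scale, so that the damping at each scale absorbs the participation error at that scale.

## 3 Problem Formulation

**System Model and Objectives.** There are $M$ clients with losses $F_m:\mathbb R^d\to\mathbb R$. The server minimizes $F=\frac1M\sum_mF_m$, which attains its minimum $F^*$. We write $f=F-F^*$. Training starts at the origin. The letters $C$ and $c$ denote positive absolute constants.

**Unknown Cyclic Participation.** In round $t\ge1$, a nonempty group $\mathcal A_t\subseteq[M]$ is available. The sequence of groups is fixed in advance and unknown to the algorithm. The weight of client $m$ in round $t$ is

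$$q_m(t)=\frac{M}{|\mathcal A_t|}\mathbf 1\{m\in\mathcal A_t\}.$$

A cohort of $N_t=\min\{N,|\mathcal A_t|\}$ clients is drawn from $\mathcal A_t$ uniformly without replacement, independently across rounds. We allow $N=\infty$. With $0/0=0$, let

$$\rho=\sup_t\frac{|\mathcal A_t|-N_t}{N_t(|\mathcal A_t|-1)}\le\frac1N .$$

Thus $\rho=0$ when every available client takes part.

**Client Local Update.** A client receives at most two models and returns one vector. The server sees only the cohort average. It uses two operations, each lasting $n$ consecutive rounds:

- $\mathrm{Grad}_n(x)$: clients return $\nabla F_m(x)$.
- $\mathrm{Diff}_n(x,a)$: clients return $\nabla F_m(x)-\nabla F_m(a)$.

In both cases the result is the mean of the $n$ cohort averages.

**Server Update.** Training runs in stages, each starting from the output of the previous one. Within a stage, the server stores anchors $a_j$ and estimates $h_j$ of $\nabla F(a_j)$. Anchor $j$ is replaced about once every $2^j$ steps.

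> **Algorithm 1: One stage of the multiscale anchor method**
>
> **Input:** a closed convex set $\mathcal X$, a model $w_0\in\mathcal X$, integers $J\ge1$ and $W\ge J2^J$, and a rule for $\beta_s\ge0$.
>
> 1. Set $k=2^J$ and $\theta=64J/k$.
> 2. Draw independent levels $\ell_1,\dots,\ell_k\in[J]$ with $\Pr(\ell_s\ge j)=2^{1-j}$ for $j\in[J]$. Redraw the whole list until line 4 needs at most $8W$ rounds.
> 3. Set $u=w_0$ and $h=\mathrm{Grad}_W(w_0)$. Set $(a_j,h_j)=(w_0,h)$ for $0\le j<J$.
> 4. For $s=1,\dots,k$, with $P(v)\in\arg\min_{x\in\mathcal X}\{\langle v,x\rangle+\frac{\beta_s}2\|x-u\|^2\}$:
>    - Set $G_0=h_0$, $z_s=P(G_0)$, and $y_s=\dfrac{\theta z_s+\sum_{j<J}2^{-j}a_j}{\theta+\sum_{j<J}2^{-j}}$.
>    - For $j=1,\dots,\ell_s$, compute $G_j=h_j+\mathrm{Diff}_{2^j}(y_s,a_j)$ if $j<J$, and $G_J=\mathrm{Grad}_W(y_s)$ if $j=J$.
>    - Set $g_s=G_0+\sum_{j=1}^{\ell_s}2^{j-1}(G_j-G_{j-1})$ and $\delta_s=\|g_s-G_0\|$.
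>    - Update $u\leftarrow P(g_s)$, and $(a_{j-1},h_{j-1})\leftarrow(y_s,G_j)$ for $j=1,\dots,\ell_s$.
>
> **Output:** $\frac1k\sum_s y_s$.

A stage takes at most $9W$ rounds and stores $O(J)$ vectors. We use two step-size rules.

- *Adaptive rule:* $\mathcal X$ is the ball of radius $D$ about the origin, and $\beta_s=\frac1{2D}\big(\sum_{i<s}\delta_i^2\big)^{1/2}$.
- *Constant rule with parameter $\Lambda>0$:* $\mathcal X=\mathbb R^d$ and $\beta_s=k/\Lambda$.

## 4 Convergence Analysis

Proofs are given in Appendices B–D.

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla F_m$ is $L$-Lipschitz.

**Assumption 2 (Cyclic availability).** There is an integer $\bar K\ge1$ such that, for every client $m$ and every interval $I$ of rounds,

$$\Big|\sum_{t\in I}(q_m(t)-1)\Big|\le\bar K .$$

The model of [2] with $\bar K$ groups satisfies this. So does any system in which each $q_m$ has mean one and its own period of at most $\bar K$. For an aperiodic example, let every client divide time into its own blocks of $p$ rounds and be available in one arbitrary round of each block. If the groups have equal sizes, the assumption holds with $\bar K=2p$.

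**Assumption 3 (Heterogeneity at the optimum).** Let $F^{(t)}$ be the average loss of $\mathcal A_t$. For every minimizer $w^*$, interval $I$ and round $t$,

$$\Big\|\sum_{t'\in I}\nabla F^{(t')}(w^*)\Big\|\le\bar K\alpha,\qquad\frac1{|\mathcal A_t|}\sum_{m\in\mathcal A_t}\|\nabla F_m(w^*)-\nabla F^{(t)}(w^*)\|^2\le\gamma^2 .$$

In the model of [2], this follows from their inter-group and intra-group bounds with the same $\alpha$ and $\gamma$. In general, Assumption 2 gives the first inequality with $\alpha=\frac1M\sum_m\|\nabla F_m(w^*)\|$.

**Assumption 4 (PL condition).** For all $w$, $\|\nabla F(w)\|^2\ge2\mu f(w)$, where $0<\mu\le L$.

### 4.2 Convergence for Convex Objectives

**Theorem 1 (Convex rate).** Suppose that Assumptions 1–3 hold, every $F_m$ is convex, and some minimizer has norm at most $D$. Run stages $J=1,2,\dots$ with $W=J2^J$ and the adaptive rule, allotting $9W$ rounds to each. For every $T\ge36$, the output $\hat w$ of the last stage completed within $T$ rounds satisfies

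$$\mathbb Ef(\hat w)\le C\left(\frac{\bar K^2LD^2\log^3T}{T^2}+\frac{\rho LD^2\log^2T}{T}+\frac{\bar K\alpha D}{T}+\gamma D\sqrt{\frac\rho T}\right).$$

**Dependence on $\bar K$.** Up to logarithms, the first term is the rate of Nesterov's method with one exact gradient per cycle. The cycle length does not multiply either sampling term. The algorithm is not told $\bar K$, $L$, $\alpha$, $\gamma$, $\rho$ or $T$.

### 4.3 Convergence for PL Objectives

**Theorem 2 (PL rate).** Suppose that Assumptions 1–4 hold. There is a method that uses only Grad and Diff and, for $T\ge36T_0$, achieves

$$\mathbb Ef(\hat w)\le f(0)e^{-T/(36T_0)}+C\left(\frac{\bar K^2\alpha^2}{\mu T^2}+\frac{\rho\gamma^2}{\mu T}\right).$$

It takes $T,L,\mu,\bar K,\rho$ as inputs. With $\iota=\log(2\kappa\bar K)$:

(a) if every $F_m$ is convex, then $T_0=O(\bar K\sqrt\kappa\,\iota^{3/2}+\rho\kappa\iota^2)$;

(b) without convexity, $T_0=O((\bar K\kappa+\rho\kappa^2)\iota^2)$.

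**What if the cycles do not drift?** Then the $1/T^2$ term can be removed, even when the periods are unknown and differ between clients.

**Corollary 1.** In case (a), suppose that $\rho=0$ and each $q_m$ has an integer period of at most $\bar K$. Let $\frac1M\sum_m\|\nabla F_m(w^*)\|^2\le\sigma_*^2$ at every minimizer, and let $f(0)\le\Delta$. Then expected error $\epsilon\le\Delta/2$ is attainable in

$$O\left(\Big[T_0+\bar K\log\Big(2+\frac{\bar K^2\sigma_*^2}{\mu\epsilon}\Big)\Big]\log\frac\Delta\epsilon\right)\text{ rounds.}$$

### 4.4 Lower Bounds for All Algorithms

We now allow any randomized server and arbitrary messages. In each round, a client may make any fixed finite number of adaptive value and gradient queries to its loss. The server may inspect individual replies. Clients have no identifiers and no state.

**Theorem 3 (Lower bounds).** Let $T\ge\bar K\ge20$. For every such algorithm, there are instances with convex clients that satisfy Assumptions 1–3 and have the following properties.

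(a) A minimizer has norm at most $D$, and

$$\mathbb Ef(\hat w)\ge c\min\left\{LD^2,\ \frac{\bar K^2LD^2}{T^2}+\frac{LD^2}{NT}+\frac{\bar K\alpha D}T+\frac{\gamma D}{\sqrt{NT}}\right\}.$$

(b) Given $\kappa\ge1600$ and $\Delta>0$, Assumption 4 holds, $f(0)\le\Delta$, and

$$\mathbb Ef(\hat w)\ge c\min\left\{\Delta,\ \frac\Delta{\sqrt\kappa}\exp\Big(-\frac{CT}{\bar K\sqrt\kappa+\kappa/N}\Big)+\frac{\bar K^2\alpha^2}{\mu T^2}+\frac{\gamma^2}{\mu NT}\right\}.$$

The dimension and the number of clients may be large. The upper bounds hold uniformly in both.

**Can local training or client identifiers help?** The theorem covers arbitrary local training, so local steps can improve Theorem 1 by at most logarithmic factors in the worst case. For finite $N$, identifiers and memory of earlier participations do not help either. Indeed, each client in our instances can be replaced by so many randomly labeled copies that no copy is sampled twice, with probability arbitrarily close to one.

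## 5 Concluding Remarks

Unknown cyclic participation has two costs. It limits the server to about one accelerated step per cycle, and it leaves the gradient at the optimum uncertain by $\bar K\alpha/T$. For convex clients, these costs add, and a single algorithm pays essentially nothing more. We have not determined whether the remaining logarithms are necessary, whether the burn-in in Theorem 2(b) is optimal, or whether one broadcast model per round suffices. The constants are not optimized, and the method has not been tested experimentally.

## A Useful Inequalities

Define

$$\mathcal B(a,y)=F(a)-F(y)-\langle\nabla F(y),a-y\rangle,\qquad V(a,y)=\frac1M\sum_m\|\nabla F_m(a)-\nabla F_m(y)\|^2 .$$

Smoothness gives $V(a,y)\le L^2\|a-y\|^2$. For convex clients, averaging the standard inequality for smooth convex functions gives

$$V(a,y)\le2L\min\{\mathcal B(a,y),\mathcal B(y,a)\}.\tag{1}$$

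Under Assumption 4, the minimizer $w^*$ nearest to $w$ satisfies [23]

$$\|w-w^*\|^2\le2f(w)/\mu.\tag{2}$$

For $x\in\mathcal X$, the optimality condition for $p=P(v)$ gives

$$\langle v,p-x\rangle\le\tfrac{\beta_s}2\big(\|u-x\|^2-\|p-x\|^2-\|p-u\|^2\big).\tag{3}$$

**Lemma A.1 (Window errors).** Put

$$\varepsilon_n^2=\frac{2\bar K^2}{n^2}+\frac\rho n,\qquad\nu_n^2=\frac{\bar K^2\alpha^2}{n^2}+\frac{\rho\gamma^2}n .$$

Conditionally on the past, and for every minimizer $w^*$,

$$\mathbb E\|\mathrm{Diff}_n(x,a)-\nabla F(x)+\nabla F(a)\|^2\le\varepsilon_n^2V(x,a),$$

$$\mathbb E\|\mathrm{Grad}_n(x)-\nabla F(x)\|^2\le2\varepsilon_n^2V(x,w^*)+2\nu_n^2 .$$

*Proof.* Suppose that client $m$ returns $\psi_m$ throughout a window $I$, and let $v=\frac1M\sum_m\|\psi_m\|^2$. The result has mean $\frac1M\sum_m\big(\frac1n\sum_{t\in I}q_m(t)\big)\psi_m$, so its squared bias is at most $\bar K^2v/n^2$. The variance of a cohort average is at most $\rho$ times the variance of $\psi_m$ within the available group. Hence the result has variance at most

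$$\frac\rho{n^2M}\sum_m\sum_{t\in I}q_m(t)\|\psi_m\|^2\le\frac{\rho(n+\bar K)}{n^2}v .$$

Since $\rho\le1\le\bar K$, the first claim follows. For the second, split $\nabla F_m(x)$ into $\nabla F_m(x)-\nabla F_m(w^*)$ and $\nabla F_m(w^*)$. By Assumption 3, the window average of the latter has second moment at most $\nu_n^2$. ∎

## B Proofs for Convex Clients

### B.1 Intermediate Results

**Lemma B.1 (Progress in one stage).** Suppose that Assumptions 1–3 hold and the clients are convex. Let $w^*\in\mathcal X$ be a minimizer, and let

$$\bar L=L(2\bar K^2+\rho k),\qquad0<\Lambda\le\frac{k^2}{17000\,J\bar L}.$$

Put $R=5D$ for the adaptive rule, and $R=\|w_0-w^*\|$ for the constant rule with parameter $\Lambda$. The output $\hat w$ of Algorithm 1 satisfies

$$\mathbb Ef(\hat w)\le\frac{f(w_0)}8+\frac{2R^2}\Lambda+1232\,\Lambda\nu_W^2 .$$

For the adaptive rule, this holds for every admissible $\Lambda$.

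**Lemma B.2 (Restarts).** Let $T_0\ge2$ be an integer. Suppose that, for every integer $W\ge T_0$ and every starting point and round, a stage takes at most $9W$ rounds and gives

$$\mathbb Ef(\hat w)\le f(w_0)/4+C\nu_W^2/\mu.\tag{4}$$

Then a sequence of stages attains the bound of Theorem 2.

### B.2 Proofs of Theorem 1, Theorem 2(a) and Corollary 1

*Proof of Theorem 1.* Let $\Delta_J$ be the expected gap after stage $J$. Optimizing over $\Lambda$ in Lemma B.1 gives

$$\Delta_J\le\frac{\Delta_{J-1}}8+C\xi_J,\qquad\xi_J=\frac{J\bar K^2LD^2}{4^J}+\frac{J\rho LD^2}{2^J}+D\nu_{J2^J}.$$

We have $\Delta_0\le LD^2/2$, and $\xi_{J-1}\le4\xi_J$ for $J\ge2$. Unrolling gives $\Delta_J=O(\xi_J)$. The first $J$ stages take at most $18J2^J$ rounds. The last completed stage therefore has $J2^J\ge T/72$ and $J\le\log_2T$. Substituting these bounds proves the theorem. ∎

*Proof of Theorem 2(a).* Use the constant rule with $\Lambda=32/\mu$ and the smallest $J$ for which $\Lambda$ is admissible. Then $J=O(\iota)$ and $k=O(\bar K\sqrt{\kappa J}+\rho\kappa J)$. Take $w^*$ nearest to $w_0$. Lemma B.1 and (2) give (4) with $T_0=Jk$, so Lemma B.2 applies. ∎

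*Proof of Corollary 1.* By Assumption 2, the periodic sequence $q_m-1$ has mean zero and is bounded by $\bar K$. A moving average of length $2\bar K$ preserves its period and mean. It also at least halves the supremum norm, because complete periods cancel.

In $\mathrm{Grad}_W$, weight the rounds by the $r$-fold convolution of this moving average, where $r\ge J$ and $W=\max\{T_0,2\bar Kr\}$. Every client's weight is then within $\bar K2^{-r}$ of one. The squared error at $x$ is at most

$$2\bar K^2k^{-2}V(x,w^*)+2\nu^2,\qquad\nu=\bar K2^{-r}\sigma_* .$$

This gives the bounds on Grad in (6) below, which are the only ones used in Lemma B.1. Thus (4) holds with $\nu$ in place of $\nu_W$. Take $r=J+O(\log(2+\bar K^2\sigma_*^2/\mu\epsilon))$ and run $O(\log(\Delta/\epsilon))$ stages. ∎

### B.3 Proofs of the Intermediate Lemmas

*Proof of Lemma B.1.* We first analyze the algorithm without redrawing the levels.

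At each step, define all of $G_0,\dots,G_J$ by drawing cohorts as if $\ell_s=J$. Unused draws are discarded, and the next step draws fresh cohorts. Given the past, these vectors are independent of $\ell_s$. The points $y_s$ and $z_s$ are determined by the past.

Fix a horizon $k'\le k$. Sums over $s$ run from $1$ to $k'$, and we omit the index $s$ where possible. Write $f_0=f(w_0)$ and $\nu=\nu_W$.

**Step 1: The anchors provide damping.** Define

$$\mathcal D=\sum_s\mathbb E\Big[\theta\,\mathcal B(w^*,y)+\sum_{j<J}2^{-j}\mathcal B(a_j,y)\Big].$$

By construction, $\theta(z-y)=\sum_{j<J}2^{-j}(y-a_j)$. Therefore

$$\theta\langle\nabla F(y),z-w^*\rangle=\theta f(y)+\theta\mathcal B(w^*,y)+\sum_{j<J}2^{-j}\big[f(y)-f(a_j)+\mathcal B(a_j,y)\big].$$

Anchor $j$ is replaced by $y$ with probability $2^{-j}$. Thus $\sum_j2^{-j}(f(y)-f(a_j))$ is the conditional expected increment of $\sum_jf(a_j)$. This last sum is nonnegative and starts at $Jf_0$. It follows that

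$$\sum_s\mathbb Ef(y)+\frac{\mathcal D}\theta\le\frac{Jf_0}\theta+\sum_s\mathbb E\langle\nabla F(y),z-w^*\rangle.\tag{5}$$

**Step 2: The damping controls the estimation errors.** Let

$$e_j=G_j-\nabla F(y),\qquad E_j=\sum_s\mathbb E\|e_j\|^2,\qquad\mathcal E=\sum_{j=0}^J2^jE_j .$$

For $j<J$, write $e_j=b_j+r_j$, where $b_j=h_j-\nabla F(a_j)$ is the stored error. Then $r_0=\nabla F(a_0)-\nabla F(y)$, and for $1\le j<J$ the vector $r_j$ is the error of the call to Diff. Put $r_J=e_J$. Let $I_0$ be the mean squared error of the call in line 3.

We have $L\varepsilon_{2^j}^2\le4^{-j}\bar L$ for $j\le J$, and $W\ge k$. Lemma A.1 and (1) give

$$\begin{aligned}\mathbb E\|r_j\|^2&\le2\bar L4^{-j}\,\mathbb E\mathcal B(a_j,y)\qquad(0\le j<J),\\ \mathbb E\|r_J\|^2&\le4\bar Lk^{-2}\,\mathbb E\mathcal B(w^*,y)+2\nu^2,\\ I_0&\le4\bar Lk^{-2}f_0+2\nu^2.\end{aligned}\tag{6}$$

Since $\theta\ge2/k$,

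$$\mathcal R:=\sum_s\sum_{j=0}^J2^j\,\mathbb E\|r_j\|^2\le2\bar L\mathcal D+2k^2\nu^2 .$$

With probability $2^{-j}$, the stored error $b_j$ is replaced by $e_{j+1}$. So one step changes $\mathbb E\|b_j\|^2$ by $2^{-j}(\mathbb E\|e_{j+1}\|^2-\mathbb E\|b_j\|^2)$. Summing over the steps yields

$$\sum_s\mathbb E\|b_j\|^2\le2^jI_0+E_{j+1}.$$

Now use $\|e_j\|^2\le\frac32\|b_j\|^2+3\|r_j\|^2$, multiply by $2^j$, and sum. This gives $\mathcal E\le\frac12k^2I_0+\frac34\mathcal E+3\mathcal R$. Hence

$$\mathcal E\le8\bar Lf_0+28k^2\nu^2+24\bar L\mathcal D .$$

Set $\lambda=\Lambda/k$. The bound on $\Lambda$ implies $264\lambda\bar L\le1/\theta$, so

$$11\lambda\mathcal E\le\frac{f_0+\mathcal D}\theta+308\lambda k^2\nu^2.\tag{7}$$

**Step 3: Moments of the multilevel estimate.** Averaging over the level alone gives $\mathbb E_\ell\,g=G_J$. Therefore

$$\mathbb E\langle\nabla F(y),z-w^*\rangle=\mathbb E\langle g,z-w^*\rangle-\mathbb E\langle e_J,z-w^*\rangle.\tag{8}$$

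For the second moment,

$$\begin{aligned}\mathbb E_\ell\,\delta^2&=\sum_{i,j=1}^J2^{\min(i,j)-1}\langle e_i-e_{i-1},e_j-e_{j-1}\rangle\\&\le3\sum_{j=1}^J2^j\|e_j-e_{j-1}\|^2\le18\sum_{j=0}^J2^j\|e_j\|^2 .\end{aligned}$$

The first inequality uses $2^{\min(i,j)}=2^{(i+j)/2}2^{-|i-j|/2}$ and $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$. Thus $\sum_s\mathbb E\delta^2\le18\mathcal E$.

**Step 4: The optimization error.** Write $u^+=P(g)$. Apply (3) with $(v,x)=(g,w^*)$ and with $(v,x)=(G_0,u^+)$. Adding the two inequalities and using Cauchy–Schwarz gives

$$\begin{aligned}\langle g,z-w^*\rangle\le{}&\tfrac\beta2\big(\|u-w^*\|^2-\|u^+-w^*\|^2-\|z-u\|^2\big)\\&+\delta\|z-u^+\|-\tfrac\beta2\|z-u^+\|^2 .\end{aligned}\tag{9}$$

We show that both rules give $\sum_{s=1}^k\mathbb Ef(y_s)\le2A$, where

$$A=\frac{R^2}{2\lambda}+\frac{2Jf_0}\theta+308\lambda k^2\nu^2 .$$

*Adaptive rule.* Take $k'=k$ and put $S_s=\sum_{i\le s}\delta_i^2$. The sequence $\beta_s$ is nondecreasing and $\mathcal X$ has diameter $2D$. So the first line of (9) sums to at most $D\sqrt{S_k}$. The second line is nonpositive when $\delta_s=0$. Otherwise it is at most

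$$\min\Big\{\frac{D\delta_s^2}{\sqrt{S_{s-1}}},\,2D\delta_s\Big\}\le\frac{3D\delta_s^2}{\sqrt{S_s}}\le6D\big(\sqrt{S_s}-\sqrt{S_{s-1}}\big).$$

The terms containing $e_J$ in (8) contribute at most $2D\sqrt{kE_J}\le2D\sqrt{\mathcal E}$. By Jensen's inequality, the last sum in (5) is at most

$$7D\sqrt{18\mathcal E}+2D\sqrt{\mathcal E}\le32D\sqrt{\mathcal E}\le\frac{25D^2}\lambda+11\lambda\mathcal E .$$

Apply (7). The terms $\mathcal D/\theta$ cancel, and the claim follows.

*Constant rule.* Here $\beta=1/\lambda$, and the second line of (9) is at most $\lambda\delta^2/2$. Also,

$$-\langle e_J,z-w^*\rangle\le2\lambda k\|e_J\|^2+\frac{\|z-u\|^2+\|u-w^*\|^2}{4\lambda k}.$$

The term $\|z-u\|^2$ is absorbed by (9). Let $U_s$ be the value of $\mathbb E\|u-w^*\|^2$ after step $s$, and let $U=\max_{0\le s\le k}U_s$. The last sum in (5) is at most

$$\frac{R^2-U_{k'}}{2\lambda}+\frac U{4\lambda}+11\lambda\mathcal E .$$

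By (5) and (7), for every $0\le k'\le k$,

$$\sum_{s\le k'}\mathbb Ef(y_s)+\frac{U_{k'}}{2\lambda}\le A+\frac U{4\lambda}.$$

Choosing $k'$ with $U_{k'}=U$ gives $U/(4\lambda)\le A$. Choosing $k'=k$ then proves the claim.

**Step 5: The round budget.** By convexity, the expected gap of the output is at most

$$\frac{2A}k=\frac{R^2}\Lambda+\frac{f_0}{16}+616\Lambda\nu^2 .$$

The duration of line 4 depends only on the levels and has mean $2(J-1)k+2W\le4W$. It is at most $8W$ with probability at least $1/2$. Redrawing conditions on this event, which at most doubles the expectation of the nonnegative gap. ∎

*Proof of Lemma B.2.* First run $\lfloor T/(18T_0)\rfloor\ge T/(36T_0)$ stages with $W=T_0$. Then start again from $W=T_0$ and replace $W$ by $\lfloor3W/2\rfloor$ after each stage. Continue while the sum of $9W$ over this second part is at most $T/2$.

In the second part, successive values of $W$ have ratio in $[4/3,3/2]$. The last value $W_*$ is therefore at least $T/99$. In both parts, $\nu_W^2$ decreases by a factor of at most $9/4$ per stage. Unrolling (4) bounds the expected gap by

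$$f(0)\,4^{-T/(36T_0)}+\frac{C\nu_{W_*}^2}\mu\sum_{i\ge0}(9/16)^i,$$

which has the required form. ∎

## C Proof for Nonconvex Clients

*Proof of Theorem 2(b).* Let $k=2^J\in[16\kappa,32\kappa)$ and $n_j=\lceil2\bar KJ2^j+2\rho J^24^j\rceil$. Then $\varepsilon_{n_j}\le2^{-j}/J$.

A stage sets $g_0=\mathrm{Grad}_W(w_0)$ and iterates $w_{s+1}=w_s-g_s/(2L)$. For $1\le s<k$, let $2^j$ be the largest power of two dividing $s$, and set

$$g_s=g_{s-2^j}+\mathrm{Diff}_{n_j}(w_s,w_{s-2^j}).$$

The output is uniform over $w_0,\dots,w_{k-1}$. Put $T_0=n_J+\sum_{j<J}2^{J-1-j}n_j$. This has the stated order, and a stage with $W\ge T_0$ takes at most $2W$ rounds.

Let $e_s=g_s-\nabla F(w_s)$ and $Z=\sum_{s<k}\mathbb E\|w_{s+1}-w_s\|^2$. Smoothness gives

$$\|\nabla F(w_s)\|^2+2L^2\|w_{s+1}-w_s\|^2\le4L\big(F(w_s)-F(w_{s+1})\big)+\|e_s\|^2.\tag{10}$$

Each $e_s$ is the sum of $e_0$ and at most $J$ errors of calls to Diff. A call of level $j$, made at index $s$, enters $2^j$ of these sums. Its mean squared error is at most

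$$\varepsilon_{n_j}^2L^2\,2^j\sum_{i=s-2^j}^{s-1}\mathbb E\|w_{i+1}-w_i\|^2 .$$

For a fixed level, these ranges of $i$ are disjoint. Hence

$$\sum_{s<k}\mathbb E\|e_s\|^2\le2k\,\mathbb E\|e_0\|^2+2J\sum_{j<J}4^j\varepsilon_{n_j}^2L^2Z\le2k\,\mathbb E\|e_0\|^2+2L^2Z .$$

Lemma A.1 and (2) give $\mathbb E\|e_0\|^2\le4L^2f(w_0)/(\mu k^2)+2\nu_W^2$. Sum (10), cancel $2L^2Z$, and apply the PL condition:

$$\mathbb Ef(\hat w)\le\Big(\frac{2\kappa}k+\frac{4\kappa^2}{k^2}\Big)f(w_0)+\frac{2\nu_W^2}\mu .$$

This implies (4), and Lemma B.2 finishes the proof. ∎

## D Proof of the Lower Bounds

It suffices to establish each term of Theorem 3 on a separate instance.

### D.1 The Optimization Term

We adapt the alternating chains of [4, 24] so that the clients share their minimizers.

Let $n=\lceil T/\bar K\rceil+1$. For a parameter $\chi\ge2$, put

$$\omega=1-1/\chi,\qquad\eta=D/\sqrt\chi,\qquad\zeta=\omega^{n-1}\eta/(6\chi).$$

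Draw a uniformly random orthonormal family $v_1,\dots,v_n$ in $\mathbb R^d$, and define

$$\phi_1(w)=\eta-\langle v_1,w\rangle,\qquad\phi_j(w)=\omega\langle v_{j-1},w\rangle-\langle v_j,w\rangle-2\zeta\quad(2\le j\le n).$$

Let $\mathcal C_1$ consist of the points in the ball of radius $2D$ that satisfy $\phi_j\le0$ for all odd $j$. Define $\mathcal C_2$ likewise for even $j$. There are two clients, with convex $L$-smooth losses $F_i=\frac L2\mathrm{dist}^2(\cdot,\mathcal C_i)$. They are available in alternating phases of $\bar K$ rounds, starting with client 1. Assumption 2 holds.

The point $w^\circ=\eta\sum_j\omega^{j-1}v_j$ has norm at most $D$ and lies in both sets. Thus $F^*=0$, and Assumption 3 holds with $\alpha=\gamma=0$.

**Each phase reveals one direction.** Consider an auxiliary run in which, during phase $r$, the available client's set omits all constraints with index above $r$. The queries of that phase, and their projections onto this set, depend only on $v_1,\dots,v_r$ and the algorithm's randomness. The projections have norm at most $2D$. Conditionally, each later $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d-n$.

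For large $d$, a union bound shows that the following hold together with probability at least $1/2$:

- Every projection in phase $r$ has inner product at most $\zeta$ in absolute value with every $v_j$, $j>r$.
- The projection of the output onto the ball has inner product at most $\zeta$ with $v_n$.

The omitted constraints of the available client have indices at least $r+2$. On this event, the projections satisfy them. The auxiliary and true runs therefore coincide.

**The remaining gap.** For any $w$, let $w'$ be its projection onto the ball, and let $b_j=[\phi_j(w')]_+$. Put $\Gamma^2=4F(w)/L=\sum_i\mathrm{dist}^2(w,\mathcal C_i)$. Constraint normals of the same parity are orthogonal and have norm at most $\sqrt2$, so $\|b\|^2\le2\Gamma^2$. If $\langle v_n,w'\rangle\le\zeta$, then

$$\sqrt\chi\,\|b\|\ge\sum_j\omega^{n-j}\phi_j(w')\ge\omega^{n-1}\eta-\zeta-2\chi\zeta\ge\omega^{n-1}\eta/2 .$$

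Consequently,

$$\mathbb Ef(\hat w)\ge\frac{LD^2\omega^{2n-2}}{64\chi^2}.\tag{11}$$

Some fixed choice of the $v_j$ also satisfies this bound. Taking $\chi=n\le3T/\bar K$ gives the first term of part (a).

**The PL constant.** The point $w''=w'+\sum_j\big(\sum_{i\le j}\omega^{j-i}b_i\big)v_j$ satisfies all the linear constraints, and $s:=\|w''-w'\|\le\chi\|b\|$. The point $(Dw''+sw^\circ)/(D+s)$ satisfies them too, lies in the ball, and is within $3s$ of $w''$. Therefore

$$\mathrm{dist}(w,\mathcal C_1\cap\mathcal C_2)\le\Gamma+4s\le7\chi\Gamma .$$

Convexity gives $F(w)\le7\chi\Gamma\|\nabla F(w)\|$. Hence $F$ is PL with constant $L/(392\chi^2)$.

For part (b), take $\chi=\sqrt\kappa/20$. Since $\eta v_1\in\mathcal C_1$ and $0\in\mathcal C_2$, we have $f(0)\le LD^2/(4\chi)$. Choose $D$ so that this bound equals $\Delta$. Using $\omega\ge e^{-2/\chi}$ and $n-1\le2T/\bar K$ in (11) gives

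$$\mathbb Ef(\hat w)\ge\frac\Delta{\sqrt\kappa}\exp\Big(-\frac{160T}{\bar K\sqrt\kappa}\Big).$$

### D.2 The Drift Term

We use a two-point argument. Consider two instances, indexed by $\varsigma=\pm1$, with $F(w)=\frac\mu2w^2-\varsigma bw$. If their transcripts are within total variation $1/2$, then one of them has expected gap at least $b^2/(4\mu)$.

Suppose that such pairs exist for every $b\le b_*$ and every $\mu\le L$.

- Taking $b=\min\{b_*,LD\}$ and $\mu=b/D$ gives the bound $\frac14\min\{b_*D,LD^2\}$ in part (a).
- Taking $b=\min\{b_*,\sqrt{2\mu\Delta}\}$ gives the bound $\frac14\min\{b_*^2/\mu,2\Delta\}$ in part (b).

We construct such pairs with $b_*\ge\bar K\alpha/(8T)$.

Let $Q=\lceil2T/\bar K\rceil+1\le4T/\bar K$. There are $Q+\varsigma$ clients of type $+$ and $Q-\varsigma$ clients of type $-$. Type $\pm$ has loss $\frac\mu2w^2\mp aw$, where $0\le a\le\alpha/2$. Thus $b=a/Q$.

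During the first $T$ rounds, the two types alternate. Each round offers the next $Q-1$ clients of the current type, in cyclic order. The transcript has the same law for both values of $\varsigma$.

An available client has weight $2Q/(Q-1)\le4$. If its type has $Q'$ members, its total weight over an interval $I\subseteq[T]$ is within $Q/Q'+4\le6$ of $|I|Q/Q'$. Its discrepancy is therefore at most $T/(Q-1)+6$.

After round $T$, let $p=(Q+\varsigma)/(2Q)$. Offer all clients of type $+$ when $\lfloor tp\rfloor>\lfloor(t-1)p\rfloor$, and all clients of type $-$ otherwise. These rounds add at most $4$ to the discrepancy. The total is at most $\bar K/2+10\le\bar K$, so Assumption 2 holds.

Every group is homogeneous, and every client gradient at the optimum has size at most $2a\le\alpha$. So Assumption 3 holds, and we may take $b_*=\alpha/(2Q)$.

### D.3 The Sampling Terms

These constructions are standard; see [9]. Let $N<\infty$ and $\mathcal A_t=[M]$. As $M$ grows, the law of the sampled losses converges in total variation to that of $NT$ independent draws.

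For the $\gamma$ terms, use the losses $\frac\mu2w^2\mp aw$ with $0\le a\le\gamma$. Let type $+$ have proportion $(1+\varsigma\vartheta)/2$, where $\vartheta=1/\lceil4\sqrt{NT}\rceil$. For independent draws, the KL divergence between the two instances is at most $3NT\vartheta^2\le3/16$. By Pinsker's inequality, the total variation is below $1/2$ for large $M$. Apply the two-point argument with $b_*=\gamma\vartheta$.

Finally, let a fraction $p$ of the clients have loss $\frac L2(w-\varsigma D)^2$, and let the rest have loss zero. Here $\alpha=\gamma=0$. With probability tending to $(1-p)^{NT}$, no informative client is sampled. On that event, the gap averaged over $\varsigma$ is at least $pLD^2/2$.

Taking $p=1/(2NT)$ gives the term $LD^2/(NT)$ in part (a). Taking $p=1/\lfloor\kappa\rfloor$ and $pLD^2/2=\Delta$ gives the bound $c\Delta e^{-2NT/\kappa}$. Together with Appendix D.1, this yields the exponential term in part (b) and completes the proof of Theorem 3. ∎
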